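# Periodic rippling of the Levenberg–Marquardt method near singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step lengths of the Levenberg–Marquardt method for a nonlinear system $h(x)=0$ have been observed to oscillate when the regularisation parameter involves the gradient of the merit function. We ask what law such a ripple obeys and whether it is useful. For the parameter $\mu_k=\omega_k\|\nabla h(x_k)h(x_k)\|^\eta$ with $0<\eta<1$, near an analytic zero of order $q$ lying in a curved valley, we show that the logarithms of the step lengths are governed by a truncated tent map. For almost every $\eta$ and almost every starting point, the steps lock onto a cycle that depends only on $q$ and $\eta$, and we determine the rate of convergence. The rate is linear when $\eta\ge 1-1/(2q-1)$, whereas sequences that follow the valley without rippling converge sublinearly. For all $\eta$ close enough to $1$, the period $p$ is the multiplicative order of $2$ modulo $2q-1$, and at a zero of corank one the convergence factor is exactly $(1-1/q)^{1/p}$.

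## 1 Introduction

Let $h:\mathbb R^m\to\mathbb R^n$ be real analytic, and suppose that we wish to solve

$$h(x)=0.\tag{1}$$

Write $\nabla h$ for the transposed Jacobian and $\psi:=\frac12\|h\|^2$ for the merit function, so that $\nabla\psi=\nabla h\,h$. The Levenberg–Marquardt method sets $x_{k+1}=x_k+d_k$, where

$$\left(\nabla h(x_k)\nabla h(x_k)^T+\mu_kI\right)d_k=-\nabla h(x_k)h(x_k).\tag{2}$$

Classical choices of the parameter are $\mu_k=\|h(x_k)\|^2$ [13], $\mu_k=\|h(x_k)\|$ [4] and $\mu_k=\|\nabla\psi(x_k)\|$ [5]. Ahookhosh, Aragón Artacho, Fleming and Vuong [1] combined them into

$$\mu_k=\xi_k\|h(x_k)\|^\eta+\omega_k\|\nabla h(x_k)h(x_k)\|^\eta.\tag{3}$$

Under a Lipschitzian error bound, all three classical choices give quadratic convergence. Less is known at a singular zero where $h$ is only Hölder metrically subregular of order $1/q$ with $q\ge2$, that is, where the distance to the solution set is only $O(\|h(x)\|^{1/q})$. The superlinear results of [1, Theorem 1] and [12] need an order larger than $1/2$. At the zeros studied below, [1, Theorem 2] requires $\eta<1/q$ and bounds the distance to the solution by $O(k^{-1/(2q-2)})$.

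Linear convergence is known when $h$ is 2-regular in a null direction of the Jacobian. Newton's method then converges with ratio $1/2$ from a starlike set of starting points [7], and so does the Levenberg–Marquardt method with a small parameter such as $\|h(x_k)\|^2$ [6, 10]. In corank one, this assumption means that $q=2$. Without it, Newton's method can diverge or behave chaotically, as shown by Griewank and Osborne [8].

Our starting point is an observation in the experiments of [1, Section 4.2 and Figure 4]. The two methods whose parameter contained the gradient term showed a "rippling behaviour" of $\|d_k\|$. The two methods based on the residual alone took steps of almost constant length and were slower. The authors suggested that the ripple helps the iterates to get out of a flat valley. This leads to a question that, as far as we know, has not been studied: *what determines the period of the ripple, and how much does the method gain from it?*

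The mechanism that we analyse is the following. A long step along a curved valley leaves the valley floor. This increases the gradient, and hence $\mu_k$, so the next steps are short and return to the floor. There $\mu_k$ drops and another long step follows. We show that, on a logarithmic scale, this feedback is a truncated tent map.

Our first main result, Theorem 1, states that almost every sequence locks onto the attracting cycle of this map, and gives its rate of convergence. Theorem 2 shows that the same method, on the same equation, also generates sequences that follow the valley without rippling, and that all of them are strictly slower. Theorem 3 shows that the attracting cycle exists for almost every $\eta$, and that its period for $\eta$ close to $1$ is the order of $2$ modulo $2q-1$. One consequence is that the convergence factor is not monotone in the multiplicity of the zero (Corollary 1).

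The closest work in spirit is that of Davis, Drusvyatskiy and Jiang [3]. They accelerate gradient descent under quartic growth by prescribing many short steps followed by one long step, and obtain a nearly linear rate. We use their description of the valley. In our setting no schedule is prescribed, and the task is to find the one that the iteration produces. Period doubling is also known for gradient descent with a large fixed step (see, e.g., [9]). There the iterates themselves approach a cycle, whereas here they converge to the solution.

Section 2 introduces the class of zeros and the tent map. Section 3 contains the convergence analysis. Section 4 applies it to the steady state equations of [1], and Section 5 lists what remains open.

## 2 Curved valleys and truncated tent maps

We place the zero under study at the origin and write $J:=\nabla h^T$. The notation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. All estimates refer to $x\to0$. Constants may depend on $h$, on $\eta$ and on the bounds for $\xi_k$ and $\omega_k$. In asymptotic statements about a given sequence, they may also depend on $x_0$.

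Assume that $K:=\ker J(0)\neq\{0\}$. Let $E:=K^\perp$, and let $\Pi_K,\Pi_E$ be the orthogonal projectors. The restriction $A$ of $\nabla^2\psi(0)=J(0)^TJ(0)$ to $E$ is positive definite. By the implicit function theorem, the equation

$$\Pi_E\nabla\psi(t+v(t))=0\tag{4}$$

defines an analytic map $v$ from a neighbourhood of $0$ in $K$ to $E$. It satisfies $v(t)=Q(t)+O(\|t\|^3)$ for a homogeneous quadratic map $Q$. The graph of $v$ is the floor of the valley, called the Morse ravine in [3]. The residual along it is $f(t):=h(t+v(t))$.

**Definition 1.** The zero has *uniform order* $q\ge2$ if $f(t)=P(t)+O(\|t\|^{q+1})$, where $P$ is a homogeneous polynomial map of degree $q$ that vanishes only at $t=0$. The zero is *curved* if $Q$ vanishes only at $t=0$.

**Proposition 1.** *(i) An isolated zero with $\dim K=1$ has some uniform order $q$. An isolated zero at which $h$ is Hölder metrically subregular of order $1/2$ has uniform order $2$.*

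*(ii) The zero is curved if and only if $\nabla h(0)D^2h(0)(t,t)\ne0$ for all $t\in K\setminus\{0\}$.*

*Proof.* We have $f(0)=0$ and $f'(0)=0$. In the first case of (i), $f$ is a nonzero analytic map of one variable. In the second, $\|f(t)\|\gtrsim\|t\|^2$. For (ii), the quadratic terms of (4) give $AQ(t)+\frac12\nabla h(0)D^2h(0)(t,t)=0$. ∎

**Example 1.** Let $h(x_1,x_2)=(x_2-ax_1^2,\;x_1^q)$. Then $v(t)=at^2$ and $f(t)=(0,t^q)$. The zero has uniform order $q$, and it is curved exactly when $a\neq0$. ◇

From now on the zero has uniform order $q$. Every $x$ near $0$ can be written uniquely as $x=t+v(t)+e$ with $t\in K$ and $e\in E$. We put

$$N:=2q-1,\qquad\tau:=\|t\|,\qquad\varepsilon:=\|e\|,\qquad\gamma:=\tau^N,\qquad r:=\varepsilon+\tau^q,$$

so that $\|x\|\asymp\tau+\varepsilon$. We also need

$$V:=v'(t),\quad B:=J(x)|_E,\quad C:=J(x)(I+V)|_K,\quad\rho:=h(x)-Be,\quad g:=f'(t)^Tf(t).$$

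**Lemma 1.** *We have $\rho=f(t)+O(\varepsilon^2)$, $C=f'(t)+O(\varepsilon)$, and*

$$B^T\rho=O(\varepsilon r),\qquad B^TC=O(r),\qquad C^T\rho=g+O(\varepsilon\tau^q+\|x\|\varepsilon^2).\tag{5}$$

*Moreover,*

$$\nabla\psi(x)=Ae+g+O(\|x\|\varepsilon),\qquad\|\nabla\psi(x)\|\asymp\varepsilon+\gamma,\qquad\|h(x)\|\asymp r.\tag{6}$$

*Proof.* The first two estimates are Taylor expansions in $e$. Let $B_0(t)$ be the value of $B$ at $e=0$, so that $B=B_0+O(\varepsilon)$. Equation (4) says that $B_0^Tf=0$, and differentiating it gives $B_0^Tf'=O(\tau^q)$. This proves (5).

Since $h=\rho+Be$ and $B^TB=A+O(\|x\|)$, we obtain

$$\Pi_E\nabla\psi=B^Th=Ae+O(\|x\|\varepsilon),\qquad\Pi_K\nabla\psi=C^Th-V^TB^Th=g+O(\|x\|\varepsilon),$$

and $\|h\|^2=\|f\|^2+e^TAe+O(\|x\|\varepsilon^2)$. Finally, $\|g\|\asymp\gamma$, because $g=P'(t)^TP(t)+O(\tau\gamma)$ and $t^TP'(t)^TP(t)=q\|P(t)\|^2$. ∎

By (6), the zero is isolated, its best order of Hölder metric subregularity is $1/q$, and the Łojasiewicz gradient exponent of $\psi$ is $1-1/(2q)$.

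We now introduce the interval map that will describe the method. Maps of this type are classical in one-dimensional dynamics [2]. For $\eta\in\,]0,1]$, let

$$c_*:=\min\left\{\eta,1-\tfrac1N\right\},\qquad\Theta(c):=\min\{(1+\eta)c,\;2\eta(1-c)\},\qquad T(c):=\min\{\Theta(c),c_*\}.$$

The map $T$ sends $[0,c_*]$ into itself. Its *plateau* is

$$\mathcal P:=\{c:\Theta(c)>c_*\}=\left]\frac{c_*}{1+\eta},\,1-\frac{c_*}{2\eta}\right[.$$

The turning point $\hat c:=2\eta/(1+3\eta)$ of $\Theta$ belongs to $\mathcal P$, and $\Theta(\hat c)>\eta$ when $\eta<1$.

**Definition 2.** An exponent $\eta\in\,]0,1[$ is *locking* if $T^{p-1}(c_*)\in\mathcal P$ for some $p\ge1$. The least such $p$ is its *period*.

In this case $c_*$ has least period $p$ under $T$, since an earlier return to $c_*$ would force an earlier visit to $\mathcal P$.

Let $\Sigma$ be the set of points of $[0,c_*]$ whose $T$-orbit never meets $\mathcal P$. It is compact and forward invariant, and $T=\Theta$ on it. The *itinerary* of length $l$ of a point $c$ is the word in the letters $\mathsf L,\mathsf R$ that records on which side of $\hat c$ the points $c,\Theta(c),\dots,\Theta^{l-1}(c)$ lie. Let $W_l$ be the set of itineraries of length $l$ of points of $\Sigma$. For a word $w$, let $\Lambda(w)$ be the product of a factor $1+\eta$ for each $\mathsf L$ and a factor $2\eta$ for each $\mathsf R$.

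**Lemma 2.** *If $\eta\in\,]\frac12,1[$, then $\sum_{w\in W_l}\Lambda(w)^{-1}\to0$ as $l\to\infty$.*

*Proof.* Let $\kappa:=\operatorname{dist}(\hat c,\Sigma)>0$. Take $c\in\Sigma$ with itinerary $w\in W_l$, and consider the open interval with centre $c$ and radius $\kappa/\Lambda(w)\le\kappa(2\eta)^{-l}$. All its points have itinerary $w$, and $\Theta^l$ maps it affinely onto the interval with centre $\Theta^l(c)$ and radius $\kappa$.

The set $\Sigma$ contains no interval, because the iterates of $\Theta$ would expand it indefinitely. By compactness, there is $\vartheta<1$ such that $\Sigma$ fills at most a fraction $\vartheta$ of any interval of radius $\kappa$ centred in $\Sigma$. Pulling back by $\Theta^l$, the same holds for arbitrarily small intervals around each point of $\Sigma$. By the Lebesgue density theorem, $\Sigma$ is null.

Now choose one interval as above for each $w\in W_l$. These intervals are disjoint and lie in the $\kappa(2\eta)^{-l}$-neighbourhood of the compact null set $\Sigma$. Hence their total length $2\kappa\sum_w\Lambda(w)^{-1}$ tends to zero. ∎

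## 3 Local behaviour of the Levenberg–Marquardt method

We study the algorithm of [1], with coefficients that are fixed in advance and so do not depend on $x_0$.

> **Algorithm 1.** Choose $x_0$, an exponent $\eta\in\,]0,1]$, and nonnegative sequences $\xi_k\in[\xi_{\min},\xi_{\max}]$ and $\omega_k\in[\omega_{\min},\omega_{\max}]$ with $\xi_{\min}+\omega_{\min}>0$. For $k=0,1,\dots$, compute $\mu_k$ by (3) and $d_k$ by (2), with $d_k:=0$ if $h(x_k)=0$, and set $x_{k+1}=\Phi_k(x_k):=x_k+d_k$.

We speak of a *residual rule* if $\xi_{\min}>0$, and of the *gradient rule* if $\xi_{\max}=0$. We use two assumptions.

**(A1)** The origin is a zero of uniform order $q\ge2$ of the analytic map $h$.

**(A2)** This zero is curved.

Assumption (A1) is always in force, while (A2) is needed from Section 3.1 on. When discussing a single iteration, we omit $k$ and mark the new point with the subscript $+$. By (6),

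$$\varepsilon+\gamma\lesssim(\varepsilon+\gamma)^\eta\lesssim\mu\lesssim\|x\|^\eta.\tag{7}$$

For $x\neq0$, define

$$F:=f'(t)^Tf'(t),\qquad\bar s:=-\frac1q(F+\mu I)^{-1}Ft,\qquad\sigma:=\min\left\{\tau,\frac\gamma\mu\right\}=\frac{\gamma}{\max\{\mu,\tau^{N-1}\}}.$$

The first result separates the motion along the valley from the motion across it.

**Proposition 2.** *We have $\|\bar s\|\le\tau/2$, $\;\|\bar s\|\asymp\tau-\|t+\bar s\|\asymp\sigma$ and $\|d\|\asymp\sigma+\varepsilon$. Moreover,*

$$t_+=t+\bar s+O\big(\|x\|^{1/2}(\sigma+\varepsilon)\big),\tag{8}$$

$$e_+=\mu A^{-1}e-Q(\bar s)+O\big(\varepsilon^2+\varepsilon\sigma+\|x\|^{\eta/2}(\mu\varepsilon+\sigma^2+\gamma)\big).\tag{9}$$

*Proof.* The matrix $(F+\mu I)^{-1}F$ is symmetric with spectrum in $[0,1]$. Hence $\|\bar s\|\le\tau/q$ and $\|\bar s\|^2\le-t^T\bar s$. Since $\|F\|\lesssim\tau^{N-1}$, also $\|\bar s\|\lesssim\gamma/\mu$. Euler's identity gives

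$$f(t)=\tfrac1qf'(t)t+O(\tau^{q+1}),\tag{10}$$

so that

$$-t^T\bar s\ge\frac{\|f'(t)t\|^2}{q(\|F\|+\mu)}\gtrsim\tau\sigma.$$

As $\|t+\bar s\|^2\le\tau^2+t^T\bar s$, the assertions about $\bar s$ follow.

Write $d=s+Vs+z-e$ with $s\in K$ and $z\in E$. By (2), the pair $(s,z)$ minimises

$$\|h+Jd\|^2+\mu\|d\|^2=\|\rho+Bz+Cs\|^2+\mu\|s\|^2+\mu\|Vs+z-e\|^2.$$

Put $S:=B^TB+\mu I=A+O(\|x\|^\eta)$ and $G:=B^TC+\mu V=O(r+\mu\tau)$. The optimality conditions are

$$Sz+Gs=\mu e-B^T\rho,\qquad G^Tz+(C^TC+\mu I+\mu V^TV)s=\mu V^Te-C^T\rho.\tag{11}$$

We eliminate $z$ and apply Lemma 1. By (7), we have $\varepsilon\lesssim\mu$ and $r^2\lesssim\varepsilon^2+\tau\gamma\lesssim\|x\|\mu$. Therefore

$$\big(F+\mu I+O(\|x\|\mu)\big)s=-g+O(\varepsilon\tau^q+\|x\|\mu\varepsilon).\tag{12}$$

We have $\|(F+\mu I)^{-1}f'(t)^T\|\lesssim\min\{\mu^{-1/2},\tau^{q-1}/\mu\}$ and $\mu\gtrsim\gamma$. So (10) gives

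$$-(F+\mu I)^{-1}g=\bar s+O(\tau^{1/2}\sigma).$$

The two bounds $\varepsilon\tau^q\lesssim\mu\tau^{3/2}$ and $\varepsilon\tau^q\le\tau^{1/2}(\varepsilon^2+\gamma)$ together imply $\varepsilon\tau^q/\mu\lesssim\tau^{1/2}(\sigma+\varepsilon)$. Multiplying (12) by $(F+\mu I)^{-1}$ now yields (8), because $t_+=t+s$. In particular, $\|s\|\lesssim\sigma+\varepsilon$.

The first equation in (11) and Taylor's formula give

$$\begin{aligned}z&=\mu A^{-1}e+O\big(\|x\|^\eta\mu\varepsilon+(r+\mu\tau)(\sigma+\varepsilon)\big),\\ e_+&=z-\big(v(t+s)-v(t)-Vs\big)=z-Q(s)+O(\|x\|\|s\|^2).\end{aligned}\tag{13}$$

Here $r\varepsilon\lesssim\varepsilon^2+\tau\gamma$, $\;r\sigma\le\varepsilon\sigma+\tau^{1/2}(\sigma^2+\gamma)$ and $\mu\tau\sigma\le\tau\gamma$. Also $Q(s)=Q(\bar s)+O(\|x\|^{1/2}(\sigma+\varepsilon)^2)$. This proves (9). Finally, $d=\bar s-e+o(\sigma+\varepsilon)$ and $\bar s\perp e$, so $\|d\|\asymp\sigma+\varepsilon$. ∎

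It follows from (7) and (9) that

$$\varepsilon_+\lesssim\mu\varepsilon+\sigma^2+\gamma\lesssim\|x\|^\eta(\sigma+\varepsilon).\tag{14}$$

If $\eta<1$, then $\varepsilon^2\lesssim\|x\|^{1-\eta}\mu\varepsilon$. In that case, for some $\nu>0$,

$$e_+=\mu A^{-1}e-Q(\bar s)+O\big(\|x\|^\nu(\mu\varepsilon+\sigma^2+\gamma)\big).\tag{15}$$

Let $U:=\{x:\tau+\varepsilon<\bar r\}$ with $\bar r>0$ sufficiently small, and let $\mathcal C:=\{x\in U:\varepsilon<\tau\}$. We say that a sequence *enters the valley* if one of its terms lies in $\mathcal C$.

**Proposition 3.** *Every sequence with $x_0\in U$ remains in $U$ and converges to $0$. If it enters the valley, it stays in $\mathcal C$ from then on, with $\tau_k/3\le\tau_{k+1}\le2\tau_k$ and $\|x_k\|/\tau_k\to1$. Otherwise $\|x_{k+1}\|\lesssim\|x_k\|^{1+\eta}$. If $\eta<1$, the sequence enters the valley for almost every $x_0\in U$.*

*Proof.* Proposition 2 and (14) give

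$$(\tau+\varepsilon)-(\tau_++\varepsilon_+)\gtrsim\sigma+\varepsilon\gtrsim\gamma+\varepsilon,$$

which proves the first assertion. On $\mathcal C$ they give $\tau/3\le\tau_+\le2\tau$ and $\varepsilon_+=o(\tau)$, which proves the second. If $x_+\notin\mathcal C$, then $\|x_+\|\asymp\varepsilon_+\lesssim\|x\|^{1+\eta}$.

Now let $\eta<1$, and consider the set where $\tau<2\varepsilon$. There $\|h\|\asymp\|\nabla\psi\|\asymp\|x\|$, so $\|x\|=o(\mu)$ and $\|\nabla\mu\|\lesssim\mu/\|x\|$. Hence $H:=J^TJ+\mu I$ satisfies $\mu H^{-1}=\Pi_K+o(1)$. Since $\nabla\psi=(H-\mu I)x+O(\|x\|^2)$, we get $\Phi_k(x)=\Pi_Kx+o(\|x\|)$, and so $\mu H^{-1}d=o(\|x\|)$. Differentiating $Hd=-\nabla\psi$ then gives

$$\Phi_k'(x)=\mu H^{-1}-H^{-1}d\,\nabla\mu^T+O(\|x\|/\mu)=\Pi_K+o(1).$$

Consequently, for $x,y\in U\setminus\mathcal C$,

$$\|\Phi_k(x)-\Phi_k(y)-\Pi_K(x-y)\|\le\tfrac14\|x-y\|.$$

Indeed, if $\|x-y\|$ is at most a small fixed multiple of $\max\{\|x\|,\|y\|\}$, we integrate $\Phi_k'$ along the segment. Otherwise we use the estimate for $\Phi_k$ itself.

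Suppose that two sequences never enter the valley and that $x_0-y_0\in K$. By induction, $\Delta_k:=x_k-y_k$ satisfies $\|\Pi_E\Delta_k\|\le\|\Pi_K\Delta_k\|$ and $\|\Pi_K\Delta_{k+1}\|\ge\frac12\|\Pi_K\Delta_k\|$. Both sequences converge superlinearly, so $\Delta_0=0$. The exceptional starting points thus form a Borel set that meets each translate of $K$ at most once. By Fubini's theorem, this set is null. ∎

Residual rules do not ripple, whatever the shape of the valley.

**Proposition 4.** *Let $\xi_{\min}>0$ and $(q,\eta)\ne(2,1)$. Every sequence that enters the valley satisfies*

$$\|d_k\|\asymp\|x_k\|^{N-q\eta},\qquad\|x_k\|\asymp k^{-1/(N-1-q\eta)}.$$

*Proof.* The number $a:=N-q\eta$ satisfies $a>1$ and $2a>q$. By (6), $\mu\asymp r^\eta$, so $\sigma\lesssim\tau^a$. Then (14) gives $\varepsilon_{k+1}=o(\varepsilon_k+\tau_k^q)$. As $\tau_{k+1}\asymp\tau_k$, it follows that $\varepsilon_k=o(\tau_k^q)$, and so $\sigma_k\asymp\tau_k^a$. In the same way, $\varepsilon_{k+1}=o(\varepsilon_k+\sigma_k)$ implies $\varepsilon_k=o(\sigma_k)$. By Proposition 2, $\|d_k\|\asymp\tau_k-\tau_{k+1}\asymp\tau_k^a$. Hence $\tau_{k+1}^{1-a}-\tau_k^{1-a}\asymp1$, and summation completes the proof. ∎

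### 3.1 Rippling under the gradient rule

For the rest of Section 3, we assume (A2) and use the gradient rule with $\eta\in\,]0,1[$. For $x\in\mathcal C$, put $\beta:=\gamma^{c_*/\eta}\ge\gamma$, and define the *state* $c=c(x)$ by

$$\max\{\varepsilon,\beta\}=\gamma^{c/\eta}.$$

The state is continuous in $x$ and lies in $[\eta/N,c_*]$. We write $c_k:=c(x_k)$ and

$$b(c):=\min\{c/\eta,\,1-c\}.$$

Note that $c_*/\eta>1-c_*$, because $c_*=\eta$ or $c_*\ge2/3$.

**Proposition 5.** *For $x\in\mathcal C$,*

$$\sigma\asymp\gamma^{1-c},\qquad\|d\|\asymp\gamma^{b(c)},\qquad c_+=T(c)+O\big(1/|\log\tau|\big).$$

*Proof.* By (6), $\mu\asymp(\varepsilon+\gamma)^\eta$. Hence $\max\{\mu,\tau^{N-1}\}\asymp\gamma^c$, which is the first assertion. If $\varepsilon\ge\beta$, then $\varepsilon=\gamma^{c/\eta}$. Otherwise $c=c_*$ and $\varepsilon<\gamma^{c_*/\eta}\le\gamma^{1-c_*}$. In both cases $\sigma+\varepsilon\asymp\gamma^{b(c)}$.

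By (A2), the two leading terms of (15) have norms of order $\mu\varepsilon\lesssim\gamma^{(1+\eta)c/\eta}$ and $\sigma^2\asymp\gamma^{2(1-c)}$. The larger of the numbers $(1+\eta)c$ and $2\eta(1-c)$ is at least $\Theta(\hat c)>\eta$. So the smaller of the two terms is $o(\gamma)$, and any cancellation between them is negligible. Thus

$$\varepsilon_++\beta\asymp\mu\varepsilon+\sigma^2+\beta.$$

If $\varepsilon\ge\beta$, then $\mu\varepsilon\asymp\gamma^{(1+\eta)c/\eta}$. Otherwise both of these quantities are $O(\beta)$. Therefore $\varepsilon_++\beta\asymp\gamma^{T(c)/\eta}$. Since $\gamma_+\asymp\gamma$, taking logarithms completes the proof. ∎

In particular, if a sequence enters the valley, the set $\Gamma$ of cluster points of $\{c_k\}$ satisfies $T(\Gamma)=\Gamma$. The error term in Proposition 5 could still keep the states away from the plateau for ever. We show next that this is exceptional, by an invariant cone argument of the kind used for expanding maps.

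**Proposition 6.** *Let $\eta>\frac12$ be locking. The set of $x_0\in U$ whose sequence enters the valley and has $\Gamma\subset\Sigma$ is null.*

*Proof.* Since $\eta$ is locking, $\Sigma$ is disjoint from $\overline{\mathcal P}\cup\{c_*\}$. Choose $\kappa>0$ smaller than the distance between these sets, and smaller than the positive number $c_*/(1+\eta)-\eta/N$. For a small $\bar\tau$ to be fixed later, define

$$\begin{aligned}\mathcal L&:=\left\{x\in\mathcal C:\ \tau<\bar\tau,\ \ c<\tfrac{c_*}{1+\eta}-\kappa\right\},\\ \mathcal R&:=\left\{x\in\mathcal C:\ \tau<\bar\tau,\ \ 1-\tfrac{c_*}{2\eta}+\kappa<c<c_*-\kappa\right\}.\end{aligned}$$

The set $\mathcal L$ is nonempty. We divide the argument into four steps.

*Step 1: a differentiable approximation.* On both sets, $\varepsilon=\gamma^{c/\eta}$ and $\mu\asymp\gamma^c$. After decreasing $\nu$, the ratios $\gamma/\varepsilon$ and $\tau^{N-1}/\mu$ are $O(\tau^\nu)$. So are $(\sigma^2+\gamma)/(\mu\varepsilon)$ on $\mathcal L$ and $(\mu\varepsilon+\gamma)/\sigma^2$ on $\mathcal R$. By (6) and (12),

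$$\mu=\omega\|Ae\|^\eta\big(1+O(\tau^\nu)\big),\qquad s=-\mu^{-1}P'(t)^TP(t)+O\big(\tau^\nu(\sigma+\varepsilon)\big).$$

Substituting in (13) and estimating as for (15), we obtain $t_+=t+O(\tau^{1+\nu})$ and

$$e_+=\begin{cases}\omega\|Ae\|^\eta A^{-1}e+O(\tau^\nu\varepsilon^{1+\eta})&\text{on }\mathcal L,\\[2pt] -\omega^{-2}\|Ae\|^{-2\eta}\,Q\big(P'(t)^TP(t)\big)+O(\tau^\nu\gamma^2\varepsilon^{-2\eta})&\text{on }\mathcal R.\end{cases}\tag{16}$$

These expansions also hold at complex points $(e',t')$ with $\|e'-e\|\le\varrho\varepsilon$ and $\|t'-t\|\le\varrho\tau$, for a small fixed $\varrho>0$. Here transposes are taken without conjugation, and the norms in (3) and in the leading terms of (16) are continued as $(y^Ty)^{1/2}$. To see this, note that (5) and the first formula in (6) use only Taylor expansions and the identity $B_0^Tf=0$, so they persist. At these points $\nabla\psi=Ae+O(\varrho\varepsilon)$, so $\mu$ is holomorphic and $|\mu|\asymp\varepsilon^\eta$. The derivations of (12) and (13) use only upper bounds and the invertibility of $S=A+o(1)$. Finally, the matrix in (12) is now $\mu(I+O(\tau^\nu))$, and no positivity is needed to invert it.

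By Cauchy's estimates, the remainders in the expansions of $t_+$ and $e_+$ therefore keep their bounds when $\varepsilon\,\partial_e$ or $\tau\,\partial_t$ is applied.

Introduce the coordinates $\ell:=\log\varepsilon$, $\hat e:=e/\varepsilon$ and $\zeta:=(\log\tau,t/\tau)$. By (A1) and (A2), the leading terms of (16) do not vanish. Up to a remainder, $\Phi_k$ is therefore given by

$$\begin{aligned}(\ell,\hat e,\zeta)&\mapsto\big((1+\eta)\ell+\varphi_1(\hat e),\ \varphi_2(\hat e),\ \zeta\big)&&\text{on }\mathcal L,\\ (\ell,\hat e,\zeta)&\mapsto\big(-2\eta\ell+\varphi_3(\hat e,\zeta),\ \varphi_4(\zeta),\ \zeta\big)&&\text{on }\mathcal R.\end{aligned}$$

The maps $\varphi_i$ have a Lipschitz constant $L_0\ge1$ independent of $k$ and $\bar\tau$. The remainder and its first derivatives are $O(\bar\tau^\nu)$. Each of $\mathcal L$ and $\mathcal R$ is the product of two unit spheres and a convex subset of the $(\ell,\log\tau)$-plane. So on each of them the remainder has a Lipschitz constant $\iota=O(\bar\tau^\nu)$. If a sphere consists of two points, we use the bound on the remainder itself to compare different components.

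*Step 2: expansion.* On $\mathcal L$ we have $c\ge\eta/N$ and $c_+=(1+\eta)c+o(1)$. Hence at most $j_0$ consecutive iterates can lie in $\mathcal L$, where $j_0$ is independent of the small number $\bar\tau$.

Consider two sequences that start at the same iteration with the same $\hat e$ and $\zeta$, and that visit $\mathcal L$ and $\mathcal R$ in the same order for some time. Let $X_k,Y_k,Z_k$ be the distances between their coordinates $\ell,\hat e,\zeta$, and put $\Delta_k:=X_k+Y_k+Z_k$. Let $\Lambda_k$ be $1+\eta$ on $\mathcal L$ and $2\eta$ on $\mathcal R$. During this time,

$$X_{k+1}\ge\Lambda_kX_k-L_0(Y_k+Z_k)-\iota\Delta_k,\qquad Z_{k+1}\le Z_k+\iota\Delta_k,$$

$$Y_{k+1}\le\begin{cases}L_0Y_k+\iota\Delta_k&\text{on }\mathcal L,\\ L_0Z_k+\iota\Delta_k&\text{on }\mathcal R.\end{cases}$$

Fix $\lambda\in\,]1,2\eta[$ and set

$$L_1:=\tfrac2{\lambda-1},\qquad M_0:=L_0L_1+2,\qquad M_{i+1}:=L_0M_i+2,\qquad L_2:=L_0(L_1+M_{j_0})+2.$$

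We claim that $Z_k\le L_1\iota X_k$ and $Y_k\le M_i\iota X_k$, where $i\le j_0$ counts the consecutive visits to $\mathcal L$ immediately before iteration $k$. This holds initially. If it holds at $k$ and $\iota$ is small, then $\Delta_k\le2X_k$ and

$$X_{k+1}\ge(1-L_2\iota)\Lambda_kX_k\ge\lambda X_k.\tag{17}$$

The claim at $k+1$ follows from $L_1+2=\lambda L_1$ and the definition of the $M_i$. Thus (17) holds throughout.

*Step 3: covering.* By Lemma 2, choose $l$ with $\sum_{w\in W_l}\Lambda(w)^{-1}\le\frac14$. Then fix $\bar\tau$ so small that, in addition, $(1-L_2\iota)^l\ge\frac12$. Let $\mathcal Z_i$ be the Borel set of points $x$ such that the sequence started from $x_i=x$ stays in $\mathcal L\cup\mathcal R$ and its visits spell a concatenation of words of $W_l$.

Fix $\hat e$ and $\zeta$, and take two points of $\mathcal Z_i$ with these coordinates and with the same first words $w_1,\dots,w_j$. On $\mathcal L\cup\mathcal R$ we have $N\log\tau\le\ell\le0$ and $\tau_+\ge\tau/3$. So after $jl$ iterations their $\ell$-coordinates differ by $O(j)$, with a constant depending on $\zeta$. By (17), their initial $\ell$-coordinates differ by at most

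$$O(j)\,\frac{2}{\Lambda(w_1)}\cdots\frac{2}{\Lambda(w_j)}.$$

Summing over the words, this section of $\mathcal Z_i$ has measure $O(j2^{-j})$ for every $j$. By Fubini's theorem, $\mathcal Z_i$ is null.

*Step 4: return to the starting point.* Suppose that $\Gamma\subset\Sigma$, and let $\bar c_k\in\Sigma$ be nearest to $c_k$. By Proposition 5, $c_{k+j}=T^j(\bar c_k)+o(1)$ for $0\le j<l$. Hence $x_i\in\mathcal Z_i$ for all large $i$. It remains to show that preimages of null sets under each $\Phi_k$ are null.

The map $\Phi_k$ is analytic on $U\setminus\{0\}$, which is connected because $K$ and $E$ are both nonzero. At a point of $\mathcal L$, measure $(e,t)$ in the units $(\varepsilon,\tau)$ and $(e_+,t_+)$ in the units $(\varepsilon^{1+\eta},\tau)$. By Step 1, the Jacobian is then within $O(\tau^\nu)$ of the block diagonal matrix with blocks

$$\omega\|A\hat e\|^\eta A^{-1}\left(I+\eta\frac{\hat e\hat e^TA^2}{\|A\hat e\|^2}\right)\qquad\text{and}\qquad I.$$

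The matrix in brackets has determinant $1+\eta$, so these blocks are uniformly invertible. Hence the analytic function $\det\Phi_k'$ is not identically zero, and its zero set is null. Outside that set $\Phi_k$ is a local diffeomorphism, which completes the proof. ∎

We can now prove the main result. Put

$$\alpha:=N(1-c_*)=\max\{1,\,N(1-\eta)\}.$$

**Theorem 1.** *Assume (A1) and (A2), and use the gradient rule with a locking exponent $\eta$ of period $p$. Let $\alpha_j:=Nb(T^j(c_*))$. Then $\alpha_0=\alpha$ and $\alpha_j>\alpha$ for $0<j<p$. For almost every $x_0\in U$ there is $k_0$ such that*

$$\|d_k\|\asymp\|x_k\|^{\alpha_j}\qquad\text{for }k\ge k_0,\quad k\equiv k_0+j\pmod p.\tag{18}$$

*Moreover, for these starting points:*

*(i) if $\eta<1-1/N$, then $\|x_k\|\asymp k^{-1/(\alpha-1)}$;*

*(ii) if $\eta\ge1-1/N$, then $\limsup_k\|x_{k+p}\|/\|x_k\|<1$;*

*(iii) if $\eta>1-1/N$ and $P'(t)$ is injective for all $t\ne0$, which is automatic when $\dim K=1$, then*

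$$\lim_{k\to\infty}\frac{\|x_{k+p}\|}{\|x_k\|}=1-\frac1q.$$

*Proof.* We have $b(c_*)=1-c_*$. The interval $]\eta(1-c_*),c_*]$ contains $c_*$. It is invariant under $T$, because $T(c)\ge\min\{c,2\eta(1-c_*)\}$ on it. For $0<j<p$, the point $T^j(c_*)$ lies in its interior, where $b>1-c_*$. This proves the assertion about the $\alpha_j$.

By Proposition 3, almost every sequence enters the valley. If $\Gamma$ does not meet $\mathcal P$, then $\Gamma\subset\Sigma$ by invariance. For $\eta<\frac12$ this is impossible, since $\Sigma=\{0\}$ and $c_k\ge\eta/N$. The exponent $\frac12$ is not locking, since $c_*$ is then an endpoint of $\mathcal P$ fixed by $T$. For $\eta>\frac12$ we apply Proposition 6. So for almost every $x_0$ we have $c_k\in\mathcal P$ for arbitrarily large $k$.

Let $c^\circ:=T^{p-1}(c_*)$, which lies in the open set $\mathcal P$. If $c_k\in\mathcal P$ and $k$ is large, Proposition 5 gives

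$$c_{k+p}=T^p(c_k)+o(1)=c^\circ+o(1)\in\mathcal P.$$

By induction, there is $k_0$ such that $c_{k_0-1+ip}\in\mathcal P$ for all $i\ge0$. Hence $c_k=T^j(c_*)+O(1/|\log\tau_k|)$ for $k\equiv k_0+j$, and (18) follows from Proposition 5.

For $k\equiv k_0$ we have $\sigma_k\asymp\tau_k^\alpha$ and $\varepsilon_k\le\gamma_k^{c_k/\eta}=o(\tau_k^\alpha)$. So $\tau_k-\tau_{k+1}\asymp\tau_k^\alpha$ by Proposition 2. For the other indices, $|\tau_k-\tau_{k+1}|\le\|d_k\|=o(\tau_k^\alpha)$. Thus $\tau_k-\tau_{k+p}\asymp\tau_k^\alpha$ for all large $k$. If $\alpha>1$, this gives (i) as in Proposition 4. If $\alpha=1$, it gives (ii).

In case (iii), $c_*<\eta$, so $\gamma=o(\beta)$. For $k\equiv k_0-1$ we have $\Theta(c_k)\to\Theta(c^\circ)>c_*$, and (14) yields

$$\varepsilon_{k+1}\lesssim\gamma_k^{\Theta(c_k)/\eta}+\gamma_k=o(\beta_k).$$

Hence $\mu_k=o(\beta_k^\eta)=o(\tau_k^{N-1})$ for $k\equiv k_0$. By the injectivity of $P'$, the least eigenvalue of $F$ is of order $\tau^{N-1}$. So $\bar s_k=-t_k/q+o(\tau_k)$ and $\tau_{k+1}/\tau_k\to1-1/q$ along these indices. Along the other indices the ratio tends to $1$. ∎

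**Remark 1.** The period and the exponents $\alpha_j$ depend only on $q$ and $\eta$. They are unaffected by the dimensions, by the size of the curvature, and by the variation of $\omega_k$ within its bounds.

When $p\ge2$, the ratio $\log\|d_{k+1}\|/\log\|d_k\|$ does not tend to $1$ for the sequences of Theorem 1. Let us call a sequence *ripple-free* if it enters the valley and this ratio does tend to $1$. The next result measures what such a sequence loses.

**Theorem 2.** *Assume (A1) and (A2), and use the gradient rule with $\eta\in\,]\frac12,1[$. There are ripple-free sequences starting arbitrarily close to $0$. Every ripple-free sequence satisfies*

$$\|x_k\|=k^{-1/(\alpha^\dagger-1)+o(1)},\qquad\text{where }\alpha^\dagger:=\frac N{1+2\eta}>\alpha.$$

*Proof.* Let $c^\dagger:=2\eta/(1+2\eta)$. Then $c^\dagger<\min\{\eta,\frac23\}\le c_*$, so $\alpha^\dagger=N(1-c^\dagger)>\alpha$. The point $c^\dagger$ is the only positive fixed point of $T$, and $T(c)=2\eta(1-c)$ near it.

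For a ripple-free sequence, Proposition 5 gives $b(T(c))=b(c)$ on $\Gamma$. So for $c\in\Gamma$, the point $T(c)$ is either $\eta b(c)$ or $1-b(c)$. The first case is impossible, because

$$\eta b(c)\le\min\left\{c,\ \eta(1-c),\ \tfrac{\eta}{1+\eta}\right\}<\min\{(1+\eta)c,\ 2\eta(1-c),\ c_*\}=T(c).$$

Hence $T^2(c)=1-b(T(c))=T(c)$ on $\Gamma$. Thus $\Gamma=T(\Gamma)$ consists of fixed points, and $c_k\to c^\dagger$. It follows that $\sigma_k=\tau_k^{\alpha^\dagger+o(1)}$ and $\varepsilon_k=\tau_k^{2\alpha^\dagger+o(1)}$. By Proposition 2, $\tau_k-\tau_{k+1}=\tau_k^{\alpha^\dagger+o(1)}$, which gives the rate.

For existence, let $\chi(x):=(c(x)-c^\dagger)|\log\tau|$. By Proposition 5, there is $M$ such that $|\chi(x_+)+2\eta\chi(x)|\le M$ whenever $c(x)$ lies in a fixed neighbourhood of $c^\dagger$. Take $R>M/(2\eta-1)$. Close enough to the origin, this estimate applies whenever $|\chi(x)|\le R$. It shows that $\chi(x)=R$ implies $\chi(x_+)<-R$, and that $\chi(x)=-R$ implies $\chi(x_+)>R$.

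Fix a small $t\ne0$ and the direction of $e$. Varying $\varepsilon$, we obtain a compact segment of starting points in $\mathcal C$ that $\chi$ maps onto $[-R,R]$. By the intermediate value theorem and induction, there are nested compact subsegments such that $x_0\mapsto\chi(x_k)$ maps the $k$th one onto $[-R,R]$. A common point of these segments has $|\chi(x_k)|\le R$ for all $k$. Then $c_k\to c^\dagger$, and the sequence is ripple-free. ∎

**Example 2 (Example 1 revisited).** Let $q=4$, $\eta=0.9$ and $a\ne0$. The orbit of $c_*$ is $6/7,\ 1.8/7,\ 3.42/7$, and the last point is the first one in $\mathcal P$. So $p=3$. For almost every starting point, the steps have in turn the orders $\|x_k\|$, $\|x_k\|^2$ and $\|x_k\|^{3.58}$, and each cycle asymptotically multiplies the error by $3/4$. The ripple-free sequences of the same method have error $k^{-2/3+o(1)}$. Residual rules with the same exponent have error of order $k^{-5/12}$.

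Assumption (A2) cannot be dropped. If $a=0$, then $\varepsilon_+\le\mu\varepsilon$, so $\varepsilon_k=o(\gamma_k)$ in the valley. In that case $\|d_k\|\asymp\|x_k\|$ at every iteration, and there is no ripple. ◇

### 3.2 The period as a function of the exponent

It remains to decide which exponents are locking. We compare the derivative of the orbit of $c_*$ with respect to $\eta$ with the expansion along that orbit. This is a standard device for families of tent maps; see [11] for skew tent maps.

Let $N\ge5$, and let $\mathcal J$ be one of the intervals $[0.7,1-1/N]$ and $[1-1/N,1]$. On $\mathcal J$, the number $c_*$ is either $\eta$ or constant. For a word $w$ of length $j$, let $u_w(\eta)$ be the result of applying to $c_*$ the branches of $\Theta$ prescribed by $w$. It is a polynomial in $\eta$ of degree at most $j+1$.

**Lemma 3.** *There are $\kappa_N>0$ and $j_N$ with the following property. Let $\eta\in\mathcal J$ satisfy $c_*\in\Sigma$, and let $w$ be the itinerary of $c_*$ of length $j$. If $j\ge j_N$, then $|u_w'(\eta)|\ge\kappa_N\Lambda(w)$. If $\mathcal J=[1-1/N,1]$, then $u_w'(\eta)$ and $(\Theta^j)'(c_*)$ are nonzero and of opposite signs for every $j\ge1$.*

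*Proof.* Let $u_i:=\Theta^i(c_*)$, and let $D_i$ be the derivative of the corresponding polynomial at $\eta$. Then $D_{i+1}=a_iD_i+\varsigma_i$, where $(a_i,\varsigma_i)$ equals $(1+\eta,u_i)$ on the left branch and $(-2\eta,2-2u_i)$ on the right branch.

Since $u_i\in\Sigma$, on the left branch we have $0\le\varsigma_i\le\eta/(1+\eta)\le3\eta/5$. On the right branch we have $\frac12\le1-c_*/(2\eta)\le u_i\le\eta$, so $2-2\eta\le\varsigma_i\le1$. As $0.7\le\eta\le1$, in both cases the map $y\mapsto(\varsigma_i+y)/a_i$ sends $[-\frac87,\frac35]$ into itself. Composing these maps, we obtain

$$\frac{D_j}{a_i\cdots a_{j-1}}=D_i+\frac{\varsigma_i}{a_i}+\dots+\frac{\varsigma_{j-1}}{a_i\cdots a_{j-1}}\le D_i+\frac35\qquad(j\ge i).\tag{19}$$

For the first assertion it is thus enough to find an index, bounded in terms of $N$, at which $D_i\le-\frac34$. On the first interval, $D_1=2-4\eta\le-0.8$.

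On the second interval, $\eta\ge\frac45$. The point $u_0$ is on the right branch, and $u_1=2\eta/N<\frac12$ is on the left one. Let $i\ge2$ be the next index on the right branch. For $1\le j\le i$ we have $u_j=2\eta(1+\eta)^{j-1}/N$. So $i$ is bounded in terms of $N$, the numbers $D_1,\dots,D_i$ are positive, and

$$D_{i+1}=2-2u_i\left(2+\frac{(i-1)\eta}{1+\eta}\right)\le2-2u_i\left(2+\frac49(i-1)\right).$$

If $i\ge3$, then $u_i\ge\frac12$ gives $D_{i+1}\le-\frac89$. If $i=2$, then $\frac12\le u_2\le4/N$, so $N\in\{5,7\}$. For $N=5$ we have $u_2\ge0.576>\frac47$. For $N=7$, the condition $u_2\ge1-c_*/(2\eta)$ reads $(\eta-1)(2\eta^2+4\eta-3)\ge0$, which forces $\eta=1$ and $u_2=\frac47$. In both cases $D_3\le-\frac{50}{63}<-\frac34$.

Finally, $a_0\cdots a_{j-1}<0<D_j$ for $1\le j\le i$. Since $a_0\cdots a_i>0$, the assertion about signs for $j>i$ follows from (19) with $i+1$ in place of $i$. ∎

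**Theorem 3.** *Fix $q\ge2$.*

*(i) Every $\eta\in\,]0,\frac12[$ is locking with period $1$, and no other exponent has this period. Every $\eta\in\,]\frac12,\frac1{\sqrt2}[$ is locking with period $2$. If $q=2$, so is every $\eta\in\,]\frac12,1[$.*

*(ii) The locking exponents form an open subset of $]0,1[$ of full measure.*

*(iii) There is $\eta_q<1$ such that every $\eta\in\,]\eta_q,1[$ is locking, with period*

$$p=\min\{j\ge1:\ 2^j\equiv1\pmod{2q-1}\}.\tag{20}$$

*Proof.* (i) If $\eta<\frac12$, then $c_*=\eta\in\mathcal P$. If $\eta\ge\frac12$, then $\Theta(c_*)=2\eta(1-c_*)\le c_*$, so $c_*\notin\mathcal P$. If $c_*=\eta\in\,]\frac12,\frac1{\sqrt2}[$, then $T(c_*)=2\eta(1-\eta)$ lies in $\mathcal P=\,]\frac\eta{1+\eta},\frac12[$. The remaining case is $q=2$ and $\eta\ge\frac23$. There $T(c_*)=2\eta/3$ belongs to $\mathcal P$, because $\eta(1+\eta)>1$ and $(2\eta-1)(\eta-1)<0$.

For $q=2$ this also proves (ii) and (iii). We may therefore assume that $N\ge5$.

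(ii) The condition $\Theta(T^j(c_*))>c_*$ is open in $\eta$. By (i), it remains to show that the set $\mathcal E$ of non-locking exponents in $\mathcal J\setminus\{1\}$ is null. Fix $\bar\eta\in\mathcal E$, and use bars for objects associated with $\bar\eta$. By Lemma 2, choose $l$ with $\sum_{w\in\overline W_l}\overline\Lambda(w)^{-1}\le\frac14$.

The conditions defining $\Sigma$ are closed in $(c,\eta)$, and orbits in $\Sigma$ avoid the turning point. By compactness, $W_l\subset\overline W_l$ for all $\eta$ in a neighbourhood $\mathcal N$ of $\bar\eta$. Shrinking $\mathcal N$, we may also assume that $\Lambda(w)\ge\overline\Lambda(w)/2$ for all words of length $l$.

For $\eta\in\mathcal E\cap\mathcal N$, the itinerary of $c_*$ of length $jl$ is then a concatenation $w=w_1\cdots w_j$ of words of $\overline W_l$. At the exponents with a given $w$, we have $u_w\in[0,1]$. For large $j$, Lemma 3 also gives

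$$|u_w'|\ge\kappa_N2^{-j}\,\overline\Lambda(w_1)\cdots\overline\Lambda(w_j).$$

Since $u_w$ has degree at most $jl+1$, the integral of $|u_w'|$ over $u_w^{-1}([0,1])$ is at most $jl+1$. Summing over $w$, the measure of $\mathcal E\cap\mathcal N$ is at most $(jl+1)2^{-j}/\kappa_N$, which tends to zero.

(iii) At $\eta=1$ we have $\Theta^j(c)=\operatorname{dist}(2^jc,2\mathbb Z)$ on $[0,1]$, and $c_*=2(q-1)/N$. The integers $2$ and $q-1$ are invertible modulo $N$. Hence the orbit of $c_*$ lies in $\{2/N,4/N,\dots,c_*\}$, so $c_*\in\Sigma$. Moreover, $\Theta^j(c_*)=c_*$ if and only if $2^j\equiv\pm1\pmod N$. The sign in this congruence is that of $(\Theta^j)'(c_*)$.

Let $p$ be given by (20), and decrease $\eta$ slightly. The number $c_*$ and its itinerary of length $p$ do not change. For $1\le j\le p$ there are three cases.

- If $2^j\not\equiv\pm1$, then $\Theta^j(c_*)<c_*$ by continuity.
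- If $2^j\equiv-1$, then $u_w'(1)>0$ by Lemma 3, so again $\Theta^j(c_*)<c_*$.
- If $2^j\equiv1$, that is, if $j=p$, then $u_w'(1)<0$, so $\Theta^p(c_*)>c_*$.

Thus the orbit of $c_*$ first meets $\mathcal P$ at time $p-1$. ∎

Combining Proposition 1 with Theorems 1 and 3, we obtain the following.

**Corollary 1.** *Use the gradient rule near a curved zero of uniform order $q$.*

*(i) For almost every $\eta\in[1-1/N,1[$, the method converges linearly from almost every nearby starting point. At a curved isolated zero where $h$ is Hölder metrically subregular of order $1/2$, this holds for every $\eta\in[\frac23,1[$.*

*(ii) If $\dim K=1$ and $\eta<1$ is close enough to $1$, then for almost every nearby starting point*

$$\lim_{k\to\infty}\|x_k\|^{1/k}=\left(1-\frac1q\right)^{1/p},$$

*where $p$ is the multiplicative order of $2$ modulo $2q-1$.*

The first values are listed below. For instance, a zero of order $8$ is approached faster than a zero of order $6$ or $7$.

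| $q$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $p$ | 2 | 4 | 3 | 6 | 10 | 12 | 4 |
| $(1-1/q)^{1/p}$ | 0.707 | 0.904 | 0.909 | 0.963 | 0.982 | 0.987 | 0.967 |

**Remark 2.** Every period $p\ge2$ occurs, as one sees by taking $q=2^{p-1}$ in (20).

**Remark 3.** The results are asymptotic. The error in Proposition 5 decays only like $1/|\log\|x_k\||$, and for $\eta$ close to $1$ the cycle passes close to an endpoint of the plateau. The limiting period may then emerge only at scales below double precision.

## 4 Application to biochemical reaction networks

In [1, Section 4.1], a moiety conserved steady state of a reversible mass-action network is computed as a zero of

$$h(x)=\begin{pmatrix}h_0(x)\\ L\exp(x)-l_0\end{pmatrix}.\tag{21}$$

Here $x$ is the vector of logarithmic concentrations, and $h_0$ collects independent net production rates. The rows of $L$ span the conservation laws. Since every reaction conserves mass, the row space of $L$ contains a vector $y$ with positive entries. In logarithmic coordinates, this conservation law forces the valley to bend.

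**Proposition 7.** *Every zero $x^*$ of (21) of uniform order $q\ge3$ is curved.*

*Proof.* The quadratic terms of $f$ vanish, so $J(x^*)Q(t)=-\frac12D^2h(x^*)(t,t)$ for $t\in K$. A linear combination of the components of $D^2h(x^*)(t,t)$ equals $\sum_iy_i\exp(x_i^*)t_i^2$, which is positive for $t\ne0$. Hence $Q(t)\ne0$. ∎

So the results of Section 3 apply at such steady states with no further assumption. For $q=2$, curvature can be tested by Proposition 1(ii).

**Example 3.** Consider the network

$$3\mathrm X\rightleftharpoons2\mathrm X+\mathrm Y\rightleftharpoons\mathrm X+2\mathrm Y\rightleftharpoons3\mathrm Y$$

with forward rate constants $1,1,4$, reverse rate constants $4,1,1$ and total concentration $2$. Taking for $h_0$ the net production rate of $\mathrm Y$, we obtain

$$h(x)=\big((\exp x_1-\exp x_2)^3,\ \exp x_1+\exp x_2-2\big).$$

The origin is the only zero. It has $\dim K=1$ and order $q=3$, so it is curved.

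Take $\eta=0.999$, the exponent selected in [1]. The plateau is $]0.4002\ldots,0.5995\ldots[$, and the orbit of $c_*$ begins

$$0.8,\qquad0.3996,\qquad0.7988\ldots,\qquad0.4019\ldots.$$

So $p=4$, in agreement with (20). By Theorem 1, the gradient rule gives $\|x_{k+4}\|/\|x_k\|\to2/3$ from almost every nearby starting point. By Proposition 4, the rule $\mu_k=\|h(x_k)\|$ gives only $\|x_k\|\asymp1/k$ for every sequence that enters the valley. ◇

This contrast agrees qualitatively with the experiments of [1]. We do not claim that those runs are in the asymptotic regime described here. In particular, the coefficients used there satisfy $\omega_k\to0$ and $\xi_k\ge10^{-9}$, so they eventually define a residual rule.

## 5 Conclusion and further research

Near a curved singular zero of uniform order, the Levenberg–Marquardt method with a gradient-based parameter produces its own pattern of long and short steps. For almost every exponent and starting point, this pattern is the attracting cycle of a truncated tent map. The ripple appears when $\eta$ passes $1/2$, and it accounts for a strict gain in the rate over the ripple-free sequences of the same method. This gives a precise local form to the suggestion made in [1].

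Three cases remain open. The first is Fischer's exponent $\eta=1$. Proposition 3 gives convergence there, but the orbit of $c_*$ lands exactly on an endpoint of the plateau, so our argument does not determine the period. The second is the null set of non-locking exponents. The third concerns nonisolated zeros and zeros whose order depends on the direction, for which a single state variable may no longer be enough.
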